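# Noisy IPF: The Sample Complexity of State Marginal Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several tasks in reinforcement learning, including maximum state-entropy exploration, ask for a policy whose state distribution is close in relative entropy to a target. The number of episodes this takes under unknown dynamics has remained open. The objective is also the one minimized by Iterative Proportional Fitting (IPF), which tolerates noise when it is run as mirror descent with small step-sizes. Here, we adapt that idea to controlled processes. With $S$ states, $A$ actions, horizon $H$ and best attainable divergence $F^*$, we show that the minimax sample complexity for small excess error $\varepsilon$ is $\tilde\Theta(HSA(F^*+\varepsilon)/\varepsilon^2)$. An attainable target is therefore matched at the fast rate $HSA/n$, although the objective is not strongly convex in the policy. A simpler scheme is optimal in $S$, $A$, $F^*$ and $\varepsilon$ at every sample size.

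## 1 Introduction

A number of tasks in reinforcement learning prescribe a distribution instead of a reward. In *state marginal matching* (Lee et al., 2019), the learner must bring its state distribution close to a target in relative entropy. The uniform target gives the maximum-entropy exploration problem of Hazan et al. (2019), and an expert's state distribution gives a form of imitation from observations (Sun et al., 2019). How many episodes are needed when the dynamics are unknown?

The standard approach reduces the problem to a game with linear rewards (Zahavy et al., 2021). Tiapkin et al. (2023) sharpen this reduction, and conjecture that their algorithm needs $\tilde O(HS^2A/\varepsilon^2)$ episodes for the time-averaged entropy. Reward-free exploration gives the same order (Ménard et al., 2021) and cannot avoid the factor $S^2$ (Ridel and Cohen, 2026). The strongest tool we know of is the minimax regret bound of Li and Tsuchiya (2026) for adversarial MDPs. Even if it enters the reduction without loss, it gives an excess error of order $\sqrt{HSA/n}$ after $n$ episodes. For an attainable uniform target, passing through the $\chi^2$ divergence turns this into $HS^2A/n$. Fast rates are also known for objectives that regularize the *actions* (Tiapkin et al., 2023; Liu, 2026), but a state marginal provides no such curvature.

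In this paper, we start from the view of IPF developed by Karimi, Hsieh and Krause (2023). Building on Léger (2021) and Aubin-Frankowski et al. (2022), they show that its convergence comes from the objective, the entropic mirror map and the constraint, so that the step-size is free and can absorb noise. We give each state-action pair its own step-size, proportional to how often it can be sampled. The cost of noise is then controlled by the objective itself, and the initial Bregman divergence is $\tilde O(HSA)$.

Our contributions are the following.

- We give a model-free IPF scheme that needs $\tilde O(H^5SA(F^*+\varepsilon)/\varepsilon^2)$ episodes for every $\varepsilon$, with no burn-in and no knowledge of $F^*$ (Theorem 3.1).
- We extend it from policies to flows, which replaces $H^5$ by $H$ after a polynomial burn-in (Theorem 4.1). This improves the fast rate above by a factor $S$.
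- We prove a matching lower bound, which also holds for the terminal and the time-averaged state entropy (Theorem 4.2).

## 2 Background on IPF and Marginal Matching

**§ IPF as mirror descent.** Let $\mathsf P$ be a law on paths with terminal marginal $\rho$, and let $F(\rho)=\mathrm{KL}(\rho\|\nu)$. The $\gamma$-IPF step of Karimi et al. (2023) multiplies $\mathsf P$ by $e^{-\gamma g}$, where $g=\log(\rho/\nu)$ is the first variation of $F$. It then takes an entropic projection onto the constraint, which fixes the initial law. With unbiased gradients of second moment at most $\sigma^2$, their error bound is $D/(\gamma n)+\gamma\sigma^2$, where $D$ is the initial divergence.

In our problem, the constraint also fixes all transition kernels, and these are unknown. Related mirror steps have been used for known or partly known kernels (Marin Moreno et al., 2023; Calo et al., 2024).

**§ The decision process.** States form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each of size at most $S$. There are $A\ge2$ actions and a set $\mathcal Y$ of $Y$ *outcomes*. Action $a$ at $s\in\mathcal S_h$ leads to a point of $\mathcal S_{h+1}\cup\mathcal Y$ drawn from an unknown law $p(\cdot|s,a)$, where $\mathcal S_{H+1}=\emptyset$. An episode starts at $s_1$ and ends at an outcome. The learner can only run episodes.

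Policies may be randomized and history-dependent. We write $d^\pi(s)$ and $d^\pi(s,a)$ for visiting probabilities and $\rho^\pi$ for the outcome law. Given a known target $\nu$ with smallest mass $\nu_{\min}>0$, the goal is to approach
$$F^*=\min_\pi F(\rho^\pi).$$

**§ Examples.** In an ordinary episodic MDP, reporting the last state gives the terminal marginal. Stopping at step $h$ with probability $1/(H-h+1)$ and reporting the current state gives the time-averaged marginal. For uniform $\nu$, $F$ is then $\log S$ minus the entropy, which is the episodic form of the objective of Hazan et al. (2019). One may also report $(s,a)$ or $(h,s)$. In all these cases $Y\le HSA$. A random initial state costs one extra layer.

**§ Conventions.** Fix a budget $n\ge8$ and $\delta\in(0,1)$, and put
$$\Gamma=HSA+Y,\qquad L=\log(n/\nu_{\min})\ge2,\qquad \iota=\lceil10\log(n\Gamma/\delta)\rceil .$$
The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $L$ and $\iota$. Each upper bound below excludes at most $100\Gamma^2$ events of probability at most $e^{-\iota}$, whose total probability is below $\delta$. We call this "with high probability". Our updates are explicit convex programs of polynomial size, which we take to be solved exactly.

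## 3 Noisy IPF for Unknown Dynamics

Sections 3.1 and 3.2 develop the tools shared by both schemes, and Section 3.3 gives the first scheme. The proofs are in Appendix B.

### 3.1 IPF with a Step-size for Every Coordinate

Let $\mathcal X$ be finite, and let $\mathcal K\subset[0,\infty)^{\mathcal X}$ be a compact convex set containing a positive vector $d_1$. For positive weights $\mu$ of total mass at most one, define
$$D_\mu(d\|d')=\sum_x\frac1{\mu(x)}\Big[d(x)\log\frac{d(x)}{d'(x)}-d(x)+d'(x)\Big].$$
A draw from a vector of mass below one returns nothing with the remaining probability, and then no update is made.

**Definition 1** (Noisy IPF step). In round $t$, draw $x_t\sim\mu$ and observe a gain $G_t\in[-\frac18,\frac18]$. Obtain $d_{t+1/2}$ from $d_t$ by dividing coordinate $x_t$ by $1-G_t$, and set
$$d_{t+1}=\arg\min_{d\in\mathcal K}D_\mu(d\|d_{t+1/2}).$$

On average, coordinate $x$ moves with a step-size proportional to $\mu(x)$. Using $1/(1-G_t)$ in place of $e^{G_t}$ is a variant of the Prod update of Cesa-Bianchi et al. (2007). Below, $\mathbb E_t$ conditions on the past before round $t$, and $\mathbb E_{t,x}$ also conditions on $x_t=x$.

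**Lemma 1.** *Suppose that $\sum_xd(x)/\mu(x)\le W$ on $\mathcal K$. With probability at least $1-(|\mathcal X|+1)e^{-\iota}$, every $d\in\mathcal K$ satisfies*
$$\sum_{t\le T}\sum_xd(x)\,\mathbb E_{t,x}G_t\le\sum_{t\le T}\sum_xd_t(x)\,\mathbb E_{t,x}[G_t+3G_t^2]+D_\mu(d\|d_1)+2W\iota .$$

The second moment is weighted by the current iterate and carries no importance weight. This is what the coordinate-wise step-sizes achieve.

### 3.2 Learning the Potentials

The first variation of $F$ is unknown, so we learn it with the online Newton step of Hazan et al. (2007). Write $\psi_c(v)=v+cv^2$. Let $\mathcal V\subset[-1,1]^D$ be compact and convex, and suppose that round $t$ reveals a random vector $b_t$ with $\|b_t\|_1\le2$. Put $\ell_t(V)=\psi_{1/8}(\langle b_t,V\rangle)$ and $M_t=I+\frac14\sum_{j\le t}b_jb_j^\top$. From any $V_1\in\mathcal V$, iterate
$$V_{t+1}=\arg\min_{V\in\mathcal V}\Big\{\langle\nabla\ell_t(V_t),V\rangle+\tfrac12\|V-V_t\|_{M_t}^2\Big\}.\tag{Pot}$$

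**Lemma 2.** *If $\log(2T+1)\le\iota$, then with probability at least $1-2e^{-\iota}$, every $V\in\mathcal V$ satisfies*
$$\sum_{t\le T}\mathbb E_t\,\psi_{1/16}(\langle b_t,V_t\rangle)\le\sum_{t\le T}\mathbb E_t\,\psi_{1/4}(\langle b_t,V\rangle)+CD\iota .$$

Both schemes combine Lemmas 1 and 2 to obtain the following guarantee.

**Definition 2.** A *$\xi$-solver* receives a nonempty compact convex set $\mathcal F\subset[-1,1]^{\mathcal Y}$ and returns, with high probability, a policy $\hat\pi$ such that
$$\max_{f\in\mathcal F}\langle\rho^{\hat\pi},f-f^2\rangle\le\min_\pi\max_{f\in\mathcal F}\langle\rho^\pi,f\rangle+\xi.\tag{1}$$

The second moment of $\log(\rho/\nu)$ is bounded by $F(\rho)$ up to a logarithm. As with optimistic rates for smooth losses (Srebro et al., 2010), this turns (1) into a fast rate.

**Lemma 3.** *If $\xi\ge\Gamma\iota/n$, then two calls to a $\xi$-solver and $n$ further episodes give, with high probability, a policy satisfying*
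$$\sqrt{F(\rho^{\hat\pi})}\le\sqrt{F^*}+13L\sqrt\xi .$$

### 3.3 Convergence of the Rollout Scheme

**Definition 3** (Rollout IPF). Fix roll-in policies $\beta_1,\dots,\beta_H$ and $\gamma=1/(64H)$, and let $\pi_1$ be uniform. Round $t$ receives $r_t\in[-1,1]^{\mathcal Y}$, determined by the past, and sets
$$r_{t,h}=r_t+\frac{H-h}{16H}\,r_t^2,\qquad 0\le h\le H.$$

1. Run one episode of $\pi_t$, with outcome $y_t$.
2. For each $h\ge1$, run an episode that follows $\beta_h$ up to layer $h$, takes a uniform action there, and continues with $\pi_t$.
3. For each $h$, if that episode took action $a$ at $s\in\mathcal S_h$ and ended at $y$, divide $\pi_t(a|s)$ by $1-\gamma r_{t,h}(y)$. Renormalize to obtain $\pi_{t+1}$.

At each state this is Definition 1, and the sampling probabilities need not be known. We first run the scheme with count-based rewards to build the $\beta_h$ one layer at a time. We then run it with $r_t$ supplied by (Pot).

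**Theorem 3.1.** *Rollout IPF gives a $\xi$-solver with $\xi=CH^4\Gamma\iota^2/n$. Hence, from at most $Cn$ episodes and with probability at least $1-\delta$, it finds a policy with*
$$\sqrt{F(\rho^{\hat\pi})}\le\sqrt{F^*}+CH^2L\iota\sqrt{\Gamma/n}.$$

*Remark.* Roll-in policies and policy covers are due to Bagnell et al. (2003) and Agarwal et al. (2020), and state-wise multiplicative updates to Even-Dar et al. (2009). The quadratic term in $r_{t,h}$ plays the role of the dilated bonuses of Luo et al. (2021).

## 4 Extension to Flows

Rollouts waste powers of $H$, because an episode updates one layer and every layer pays the variance of the whole outcome. We now apply Definition 1 to a flow on all state-action pairs, using single transitions. The proofs are in Appendix C.

### 4.1 A Crude Constraint Set

Following Qiao et al. (2022) and Zhang et al. (2022), a preliminary phase keeps the frequently observed transitions between states and estimates their probabilities by $\hat p$. On dropped transitions, $\hat p=0$. In the *pruned process*, marked by tildes, a dropped transition ends the episode at a fixed outcome $y_0$. The learner can simulate this process.

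A state is *live* if it is $s_1$ or has a kept incoming transition. Let $\mathcal X$ be the set of pairs $(s,a)$ with $s$ live. With $\kappa=1/(3H)$ and $d(s)=\sum_ad(s,a)$, define
$$\mathcal K=\Big\{d\in[0,\infty)^{\mathcal X}:\ d(s_1)=\kappa,\quad d(s)\le\big(1+\tfrac1H\big)\sum_xd(x)\hat p(s|x)\ \text{ for live }s\ne s_1\Big\}.$$
The rows of $\hat p$ sum to at most one, so every $d\in\mathcal K$ has mass at most $eH\kappa<1$. Let $\pi[d](a|s)=d(s,a)/d(s)$, taken to be uniform where undefined.

**Lemma 4.** *Let $n\ge12HA\iota$. There is a preliminary phase of at most $2n$ episodes after which, with high probability:*

1. *$\kappa\tilde d^\pi\in\mathcal K$ for every policy $\pi$.*
2. *$d\le8\kappa\tilde d^{\pi[d]}$ for every $d\in\mathcal K$.*
3. *$\mathrm{TV}(\rho^\pi,\tilde\rho^\pi)\le u:=400H^4S^2A^2\iota/n$ for every $\pi$.*
4. *Rerunning the policies of this phase visits each $x\in\mathcal X$ at least $12\iota$ times in expectation.*

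### 4.2 The Flow Scheme

Let $\mu$ maximize $\sum_x\log d(x)$ over $\mathcal K$, as in the exploration design of Li et al. (2024). First-order optimality gives
$$\sum_xd(x)/\mu(x)\le|\mathcal X|\le\Gamma\qquad\text{for all }d\in\mathcal K.\tag{2}$$
Let $\mathcal V$ consist of the functions $V$ from live states and outcomes to $[-1,1]$ with $V(s_1)=0$ and $-V|_{\mathcal Y}\in\mathcal F$.

The iterates are not true occupancy measures, so episodes do not sample from them. We therefore store observed successors in a first-in-first-out queue for each pair, and use each entry once.

**Definition 4** (Flow IPF). Fill the queues by rerunning the preliminary policies, and set $d_1=\mu$. For $t=1,\dots,T=3Hn$:

1. Run $\mathrm{Binomial}(32,\kappa)$ pruned episodes of $\pi[(\mu+d_t)/2]$ and store their transitions.
2. Draw $(s,a)\sim\mu$, take a successor $z$ from its queue, and make a noisy IPF step with $G_t=(V_t(z)-V_t(s))/48$.
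3. Draw $(s,a)\sim d_t$, take a successor $z$ from its queue, and apply (Pot) with $b_t=e_z-e_s$. If nothing is drawn, $b_t=0$.

Return $\pi[\bar d]$, where $\bar d=\frac1T\sum_td_t$. Abort if a required queue is empty or step 1 would exceed $65n$ episodes in total.

**Theorem 4.1.** *From at most $Cn$ episodes and with probability at least $1-\delta$, Flow IPF combined with Lemma 3 finds a policy with*
$$\sqrt{F(\rho^{\hat\pi})}\le\sqrt{F^*}+CL\Big(\sqrt{\frac{\Gamma\iota}n}+\frac{H^4S^2A^2\iota}{n\sqrt{\nu_{\min}}}\Big).$$
*The first term in parentheses dominates once $n\ge H^7S^3A^3\iota/\nu_{\min}$.*

The proof never bounds how far $\bar d$ is from conserving flow. Instead, it tests the learned potentials against $\log\mathbb E[e^{-f}\mid s]$. This is the classical logarithmic transform, which Karimi et al. (2023) use to propagate Schrödinger potentials in time. It cancels the contribution of every state except $s_1$.

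*Remark.* The same schemes handle any convex objective $\max_{g\in\mathcal G}\langle\rho,g\rangle$ with $\mathcal G\subset[-1,1]^{\mathcal Y}$ compact and convex. For $\xi\le1$, taking $\mathcal F=\sqrt\xi\,\mathcal G$ in (1) gives excess error $2\sqrt\xi$, plus $4u$ after pruning.

### 4.3 A Matching Lower Bound

**Theorem 4.2.** *Let $H,S\ge2$, $n\ge HSA$ and $\phi\in[0,\frac18]$, and suppose that some set of outcomes has $\nu$-mass $\frac12$. For every learner using $n$ episodes, there is a process with $F^*=\phi$ on which, with probability at least $\frac17$,*
$$\sqrt{F(\rho^{\hat\pi})}\ge\sqrt{F^*}+\tfrac1{128}\sqrt{HSA/n}.$$
*If $8\mid H$, $4\mid S$ and $\phi\le\frac1{32}$, the same holds, with a smaller constant in place of $\frac1{128}$, for the terminal and the time-averaged state entropy of an episodic MDP with a random initial state.*

Since $\sqrt{\phi+\varepsilon}-\sqrt\phi$ lies between $\varepsilon/(2\sqrt{\phi+\varepsilon})$ and $\varepsilon/\sqrt{\phi+\varepsilon}$, Theorems 4.1 and 4.2 determine the sample complexity.

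**Corollary 1.** *Let $H,S,\nu$ be as in Theorem 4.2, with $Y\le HSA$, $\delta<\frac17$ and $0\le\phi\le\log(1/\nu_{\min})$. Let $\varepsilon\le\nu_{\min}/(CH^6S^2A^2)$. Over processes with $F^*\le\phi$, the minimax number of episodes needed to reach $F(\rho^{\hat\pi})\le F^*+\varepsilon$ with probability $1-\delta$ is*
$$\tilde\Theta\Big(\frac{HSA}{\varepsilon}+\frac{HSA\,\phi}{\varepsilon^2}\Big).$$

For $\phi>\frac18$, the lower bound uses the instance with $F^*=\frac18$ and loses only a logarithm.

## 5 Conclusions and future work

Noisy IPF with coordinate-wise step-sizes attains the minimax rate for state marginal matching, up to logarithms. The rate moves from $1/\varepsilon$ to $1/\varepsilon^2$ as the target becomes harder to reach. The dependence on $S$, $A$, $F^*$ and $\varepsilon$ needs no burn-in, but we prove the optimal dependence on $H$ only after one. Removing it is open, as is the extension to function approximation.

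## A Background

### A.1 Concentration

For adapted $X_t\in[-1,1]$ we have $\mathbb E_te^{X_t}\le\exp\mathbb E_t[X_t+X_t^2]$. By Markov's inequality, with probability at least $1-e^{-\iota}$,
$$\sum_tX_t\le\sum_t\mathbb E_t[X_t+X_t^2]+\iota.\tag{A.1}$$
Any positive number may replace $\iota$ here. If $X_t\in[0,1]$, applying (A.1) to $X_t$ and to $-X_t/2$ gives, respectively,
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\iota,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+4\iota.\tag{A.2}$$
For a binomial variable $Z$ with mean $\lamb$, the Chernoff exponent $z\log(z/\lambda)-z+\lambda$ is at least $(\sqrt z-\sqrt\lambda)^2$. Hence, with probability at least $1-2e^{-\iota}$,
$$|\sqrt Z-\sqrt\lambda|\le\sqrt\iota.\tag{A.3}$$

### A.2 Results regarding Relative Entropy

Let $\mathrm{hel}(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2$. We use the standard comparison (see Yang and Barron, 1998)
$$\mathrm{hel}^2(\rho,\nu)\le F(\rho)\le\big(2+\log\tfrac1{\nu_{\min}}\big)\mathrm{hel}^2(\rho,\nu)\le2L\,\mathrm{hel}^2(\rho,\nu).\tag{A.4}$$
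Let $\mathcal G=\{g\in[-L,L]^{\mathcal Y}:\langle\nu,e^g\rangle\le1\}$, a compact convex set. By the Donsker–Varadhan inequality, $\langle\sigma,g\rangle\le F(\sigma)$ for every $g\in\mathcal G$ and every law $\sigma$.

**Lemma A.1.** *For a law $\rho$, put $\rho'=(1-\frac1n)\rho+\frac1n\nu$ and $g=\log(\rho'/\nu)$. Then:*

*(a) $g\in\mathcal G$ and $F(\rho)\le\langle\rho,g\rangle+2/n$.*

*(b) $\langle\rho,g^2\rangle\le4LF(\rho)$.*

*(c) If $\mathrm{TV}(\rho,\sigma)\le u$, then $\sqrt{F(\rho)}\le\sqrt{F(\sigma)}+4uL/\sqrt{\nu_{\min}}+\sqrt{2/n}$.*

*Proof.* Part (a) follows from $1/n\le\rho'/\nu\le1/\nu_{\min}$ and $\rho'\ge(1-1/n)\rho$.

By convexity, $F(\rho)\ge F(\rho')=\langle\rho',g-1+e^{-g}\rangle$. Since $v-1+e^{-v}\ge v^2/(2+|v|)$ for all real $v$, and $\rho\le2\rho'$, part (b) follows.

Finally, (A.4) gives $\nu(y)(e^{g(y)/2}-1)^2\le F(\rho)$ for every $y$. As $|e^{v/2}-1|\ge|v|/(2+|v|)$, we get $\|g\|_\infty\le2L\sqrt{F(\rho)/\nu_{\min}}$. Thus
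$$F(\rho)\le\langle\sigma,g\rangle+2u\|g\|_\infty+\frac2n\le F(\sigma)+\frac{4uL}{\sqrt{\nu_{\min}}}\sqrt{F(\rho)}+\frac2n .$$
Solving for $\sqrt{F(\rho)}$ gives (c). ∎

## B Proofs of Section 3

### B.1 Results about the Noisy Step and the Potentials

**Proof of Lemma 1.** Put $v_t=G_t/(1-G_t)$ and $w_t=d_t(x_t)/\mu(x_t)\le W$. Rounds without a draw contribute zero to all sums. The Pythagorean inequality for Bregman projections gives
$$D_\mu(d\|d_{t+1})\le D_\mu(d\|d_{t+1/2})=D_\mu(d\|d_t)+\frac{d(x_t)}{\mu(x_t)}\log(1-G_t)+w_tv_t.$$
Summing over $t$,
$$-\sum_t\frac{d(x_t)}{\mu(x_t)}\log(1-G_t)\le D_\mu(d\|d_1)+\sum_tw_tv_t.\tag{B.1}$$

For each $x$, the product $\prod_t(1-G_t1_{\{x_t=x\}})\exp(\mu(x)\mathbb E_{t,x}G_t)$ has mean at most one. Therefore, except with probability $e^{-\iota}$,
$$\mu(x)\sum_t\mathbb E_{t,x}G_t\le\iota-\sum_{t:x_t=x}\log(1-G_t).$$
Multiply by $d(x)/\mu(x)$ and sum over $x$. This shows that the left side of (B.1) is at least $\sum_{t,x}d(x)\mathbb E_{t,x}G_t-W\iota$.

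For the right side, (A.1) applied to $w_tv_t/W$ gives
$$\sum_tw_tv_t\le\sum_t\sum_xd_t(x)\,\mathbb E_{t,x}[v_t+v_t^2]+W\iota.$$
It remains to note that $v_t+v_t^2=G_t/(1-G_t)^2\le G_t+3G_t^2$ when $|G_t|\le\frac18$. ∎

**Proof of Lemma 2.** Write $g_t=\nabla\ell_t(V_t)=(1+\frac14\langle b_t,V_t\rangle)b_t$. Optimality in (Pot) gives
$$\langle g_t,V_t-V\rangle\le\tfrac12\|V-V_t\|_{M_t}^2-\tfrac12\|V-V_{t+1}\|_{M_t}^2+\tfrac12\|g_t\|_{M_t^{-1}}^2.$$
Also, $\ell_t(V_t)-\ell_t(V)=\langle g_t,V_t-V\rangle-\frac18\langle b_t,V-V_t\rangle^2$. The last term changes the first $M_t$ above into $M_{t-1}$, so the sum telescopes. Since $\frac14\sum_t\|b_t\|^2_{M_t^{-1}}\le\log\det M_T\le D\log(1+T)$, we obtain
$$\sum_t\ell_t(V_t)\le\sum_t\ell_t(V)+2D+\tfrac92D\log(1+T).$$

For $|v|\le2$ we have $\psi_{1/8}(v)^2\le2v^2$. Hence (A.1), applied to $-\ell_t(V_t)/32$, gives
$$\sum_t\mathbb E_t\psi_{1/16}(\langle b_t,V_t\rangle)\le\sum_t\ell_t(V_t)+32\iota.$$
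Next, apply (A.1) to $\ell_t(V)/32$, with $2D\iota$ in place of $\iota$, at each of the $(2T+1)^D$ points of the grid of mesh $1/T$ in $[-1,1]^D$. Except with probability $e^{-\iota}$, all grid points satisfy
$$\sum_t\ell_t(V)\le\sum_t\mathbb E_t\psi_{1/4}(\langle b_t,V\rangle)+64D\iota.$$
Every summand is 4-Lipschitz in $V$ for the supremum norm, so this extends to the whole cube at an additive cost of 8. Combining the last three displays proves the lemma. ∎

**Proof of Lemma 3.** For $\tau\in(0,\frac12]$, call the solver with $\mathcal F=\frac\tau{4L}\mathcal G$, where $\mathcal G$ is as in Appendix A.2. Let $\rho$ be the resulting outcome law. Take $f=\frac\tau{4L}g$ in (1), with $g$ from Lemma A.1. Parts (a) and (b) give
$$F(\rho)\le F^*+\tau F(\rho)+4L\xi/\tau+2/n,$$
and therefore
$$F(\rho)\le(1+2\tau)F^*+16L\xi/\tau.\tag{B.2}$$

The first call uses $\tau=\frac12$ and gives $\rho_1$ with $F^*\le F(\rho_1)\le2F^*+32L\xi$. Let $\hat\rho$ be the empirical law of $n$ outcomes of that policy. By (A.3), $\mathrm{hel}^2(\hat\rho,\rho_1)\le Y\iota/n\le\xi$. By (A.4), the observable quantity $\omega=\mathrm{hel}(\hat\rho,\nu)+2\sqrt\xi$ then satisfies
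$$\sqrt{F^*/(2L)}\le\omega\le\sqrt{2F^*}+8\sqrt{L\xi}.$$
The second call uses $\tau=\sqrt\xi/\omega\le\frac12$. Now (B.2) gives
$$F(\rho)\le F^*+(2\sqrt{2L}+16\sqrt2L)\sqrt{\xi F^*}+128L^{3/2}\xi\le(\sqrt{F^*}+13L\sqrt\xi)^2.\qquad∎$$

### B.2 Proof of Theorem 3.1

Set $m=\lfloor n/(H^4A\iota)\rfloor$ and $T=1536H^2Am\iota$. We may assume $m\ge1$, since every policy satisfies (1) with $\xi=2$. We make $H$ runs of $T$ rounds each, which costs at most $H(H+1)T\le Cn$ episodes.

**§ One run.** For $s\in\mathcal S_h$ and $y\in\mathcal Y$, put
$$\mu(s)=d^{\beta_h}(s),\qquad U(s)=\sum_t\mathbb E^{\pi_t}[r_{t,h-1}\mid s],\qquad U(y)=\sum_tr_t(y),$$
where the expectation is over the outcome of an episode continued from $s$.

Suppose $\mu(s)>0$. Apply Lemma 1 to the simplex of actions at $s$, with weights $\mu(s)/A$ and $W=A/\mu(s)$. The initial divergence is at most $W\log A\le W\iota$. Since $r_{t,h}+3\gamma r_{t,h}^2\le r_{t,h-1}$ and $r_t\le r_{t,h}$, every action $a$ satisfies
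$$\sum_zp(z|s,a)U(z)\le\sum_t\mathbb E^{\pi_t}[r_{t,h}\mid s,a]\le U(s)+\frac{192HA\iota}{\mu(s)}.\tag{B.3}$$

Call $s$ *rare* if $\mu(s)<1/m$. Stop an episode of an arbitrary policy $\pi$ at its first rare state or outcome, denoted $Z$. Let $\bar d^\pi(s)$ be the probability that the stopped episode visits $s$. We say that layer $h$ is *covered* if
$$\sum_{s\in\mathcal S_h}\frac{\bar d^\pi(s)}{1+m\mu(s)}\le\frac{24S\iota}m\qquad\text{for every }\pi.\tag{B.4}$$
In a covered layer, the probability of stopping at a rare state is at most $48S\iota/m$, and the sum of $\bar d^\pi(s)/\mu(s)$ over the other states is at most $48S\iota$. If all layers used in a run are covered, summing (B.3) along the stopped episode gives
$$\mathbb E^\pi U(Z)\le U(s_1)+192HA\iota\cdot48HS\iota=U(s_1)+\frac{6TS\iota}m.\tag{B.5}$$

**§ Building the roll-in policies.** Layer 1 is covered because $\mu(s_1)=1$. Suppose that layers $1,\dots,h$ are covered. Run the scheme on these layers, treating the states of $\mathcal S_{h+1}$ as additional outcomes. Use $r_t=0$ on $\mathcal Y$ and
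$$r_t(s)=\frac1{1+mN_t(s)/T}\quad\text{on }\mathcal S_{h+1},\qquad N_t(s)=\#\{j<t:y_j=s\}.$$
Let $\beta_{h+1}$ be the uniform mixture of $\pi_1,\dots,\pi_T$.

Deterministically, $\sum_tr_t(y_t)\le S(1+\frac Tm\log(1+m))\le2TS\iota/m$. By (A.2),
$$U(s_1)\le\tfrac{17}{16}(4TS\iota/m+4\iota)\le6TS\iota/m.$$
Also by (A.2), $N_t(s)\le N_{T+1}(s)\le2T\mu(s)+\iota$. Hence $U(s)\ge T/(2+2m\mu(s))$ on $\mathcal S_{h+1}$. Since $U\ge0$ everywhere, (B.5) now gives (B.4) for layer $h+1$.

**§ The last run.** Take $r_t=V_t$ from (Pot), with $\mathcal V=-\mathcal F$ and $b_t=e_{y_t}$. Return the uniform mixture $\hat\pi$ of the $\pi_t$. Since $r_{t,0}=\psi_{1/16}(r_t)$, Lemma 2 gives, for every $f\in\mathcal F$,
$$U(s_1)\le-T\langle\rho^{\hat\pi},f-f^2\rangle+CY\iota.$$
On the other hand, $U\ge-T$ everywhere, $U\le T$ on outcomes, and $Z$ is a rare state with probability at most $48HS\iota/m$. So, for every $\pi$,
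$$\mathbb E^\pi U(Z)\ge-T\max_{f\in\mathcal F}\langle\rho^\pi,f\rangle-\frac{96THS\iota}m.$$
Inserting both bounds in (B.5) proves (1) with $\xi=102HS\iota/m+CY\iota/T\le CH^4\Gamma\iota^2/n$. Lemma 3 gives the second claim. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4

Put $m=\lceil n/H\rceil$ and $m_0=25H^2A\iota$, and process the layers in order. Let $\mathcal X_h$ be the live pairs of layer $h$, and define $\mathcal K_h$ like $\mathcal K$ using only layers $1,\dots,h$. This set depends only on transitions already processed, and it contains a positive vector.

Let $\mu_h$ maximize $\sum_{x\in\mathcal X_h}\log d(x)$ over $\mathcal K_h$. As in (2), $\sum_{x\in\mathcal X_h}d(x)/\mu_h(x)\le SA$ on $\mathcal K_h$. Run $m$ episodes of $\beta_h=\pi[\mu_h]$, pruned in the earlier layers. For $x\in\mathcal X_h$ and $s\in\mathcal S_{h+1}$, let $N(x)$ and $N(x,s)$ be the resulting counts. Keep $(x,s)$ if $N(x,s)\ge m_0$, and in that case set $\hat p(s|x)=N(x,s)/N(x)$.

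Apply (A.3) to $N(x,s)$ conditionally on $N(x)$. For kept transitions, it gives $|\sqrt{p/\hat p}-1|\le1/(5H)$. So $p$ and $\hat p$ are within a factor $1+1/H$ of each other, which proves item 1. By induction over layers, it also gives
$$d(x)\le\kappa(1+1/H)^{2(j-1)}\,\tilde d^{\pi[d]}(x),\qquad x\in\mathcal X_j,$$
which proves item 2 because $e^2<8$. Both items hold equally for each $\mathcal K_h$.

Now apply (A.3) without conditioning on $N(x)$. The mean $m\tilde d^{\beta_h}(x)p(s|x)$ is at most $2m_0$ for dropped transitions and at least $m_0/2$ for kept ones. By item 2, a dropped transition thus has $p(s|x)\le16\kappa m_0/(m\mu_h(x))$. By item 1, the probability that $\pi$ first uses a dropped transition at layer $h$ is at most
$$\frac{16Sm_0}m\sum_{x\in\mathcal X_h}\frac{\kappa\tilde d^\pi(x)}{\mu_h(x)}\le\frac{16S^2Am_0}m.$$
Summing over $h$ proves item 3.

Finally, $\beta_h$ acts uniformly in layer $h+1$. Its $m$ episodes therefore visit each live pair there at least $m_0/(2A)\ge12\iota$ times in expectation. In layer 1, $\beta_1$ is uniform and $m/A\ge12\iota$. This proves item 4. ∎

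### C.2 Proof of Theorem 4.1

Since $F\le L$, the claim is trivial when $n<12HA\iota$. Otherwise, condition on a preliminary phase satisfying Lemma 4. We show that Flow IPF is a $(C\Gamma\iota/n)$-solver for the pruned process.

For each $x\in\mathcal X$, generate an independent infinite list of i.i.d. successors from $\tilde p(\cdot|x)$. Let the $j$-th visit to $x$ by an episode use the $j$-th entry. The *ideal scheme* performs only steps 2 and 3, reading each list in order whether or not an episode has revealed its entries. Conditionally on its own history, every entry it reads has law $\tilde p(\cdot|x)$. The actual scheme agrees with it unless it aborts, so we can bound the two failure probabilities separately.

**§ The scheme does not abort.** Fix $x$. Let $N_t$ count the entries stored, and $R_t$ the entries requested, up to the end of round $t$. The initial stock $N_0$ is a sum of independent indicators, so item 4 of Lemma 4 gives $\mathbb E2^{-N_0}\le e^{-\mathbb EN_0/2}\le e^{-\iota}$.

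Until the first shortage in any queue, new episodes use only entries that have never been read. Condition on everything revealed before round $t$, and let $\pi=\pi[(\mu+d_t)/2]$. The expected factor by which $2^{R-N}$ changes in round $t$ is
$$(1+\mu(x))(1+d_t(x))\big(1-\tfrac\kappa2\tilde d^\pi(x)\big)^{32}\le\exp\big(\mu(x)+d_t(x)-16\kappa\tilde d^\pi(x)\big)\le1,$$
by item 2. So $2^{R_t-N_t}$, stopped at the first shortage, is a nonnegative supermartingale. By Ville's inequality, the first shortage occurs at $x$ with probability at most $e^{-\iota}$.

Moreover, by (A.2), step 1 runs at most $64n+\iota\le65n$ episodes with high probability.

**§ The ideal scheme satisfies (1).** Define
$$\mathcal L_c(d,V)=\sum_{s,a}d(s,a)\sum_z\tilde p(z|s,a)\,\psi_c(V(z)-V(s)).$$
Let $\pi$ attain $v^*=\min_\pi\max_{f\in\mathcal F}\langle\tilde\rho^\pi,f\rangle$, and put $d^*=\kappa\tilde d^\pi\in\mathcal K$. Potential differences telescope along an episode, so
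$$\mathcal L_0(d^*,V_t)=\kappa\langle\tilde\rho^\pi,V_t\rangle\ge-\kappa v^*.$$
By (2), $D_\mu(d^*\|\mu)\le\Gamma(1+\log\Gamma)$. Apply Lemma 1 with $W=\Gamma$, and then Lemma 2 with $D\le\Gamma$. Since $\kappa T=n$, every $V\in\mathcal V$ satisfies
$$-nv^*\le\sum_t\mathcal L_{1/16}(d_t,V_t)+C\Gamma\iota\le T\,\mathcal L_{1/4}(\bar d,V)+C\Gamma\iota.\tag{C.1}$$

Let $\hat\pi=\pi[\bar d]$ and fix $f\in\mathcal F$. Choose
$$V(s_1)=0,\qquad V(y)=-f(y),\qquad V(s)=\log\tilde{\mathbb E}^{\hat\pi}[e^{-f}\mid s]\quad(s\ne s_1).$$
This function lies in $\mathcal V$. Because $\psi_{1/4}(v)\le e^v-1$ for $|v|\le2$,
$$\mathcal L_{1/4}(\bar d,V)\le\sum_s\bar d(s)\Big(e^{-V(s)}\sum_{a,z}\hat\pi(a|s)\tilde p(z|s,a)e^{V(z)}-1\Big).$$
By the Markov property, every term with $s\ne s_1$ vanishes. The remaining term equals
$$\kappa\big(\langle\tilde\rho^{\hat\pi},e^{-f}\rangle-1\big)\le-\kappa\langle\tilde\rho^{\hat\pi},f-f^2\rangle.$$
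Substituting in (C.1) proves (1) for the pruned process, with $\xi=C\Gamma\iota/n$.

**§ Removing the pruning.** Apply Lemma 3 in the pruned process, with new queues for each call. If $\pi^*$ is optimal in the original process, this gives
$$\sqrt{F(\tilde\rho^{\hat\pi})}\le\sqrt{F(\tilde\rho^{\pi^*})}+CL\sqrt{\Gamma\iota/n}.$$
By item 3 of Lemma 4 and Lemma A.1(c), removing each tilde costs at most $4uL/\sqrt{\nu_{\min}}+\sqrt{2/n}$. ∎

### C.3 Proof of Theorem 4.2

We use the waiting state of Domingues et al. (2021) and the change of measure of Auer et al. (2002).

**§ The instances.** Each of the layers $2,\dots,H$ has one waiting state and $S-1$ decision states. Transitions from $s_1$ and from the waiting states ignore the action. They are chosen so that each of the $N=(H-1)(S-1)$ decision states is reached with probability $1/N$.

Let $\nu(\mathcal Y_+)=\frac12$, $q^*\in[\frac14,\frac12]$ and $\Delta=\frac18\sqrt{NA/n}\le\frac18$. Each decision state $i$ has a special action $a_i$, drawn uniformly and independently. This action succeeds with probability $q^*$, and the others with probability $q^*-\Delta$. The episode then ends, with outcome drawn from $\nu(\cdot|\mathcal Y_+)$ after a success and from $\nu(\cdot|\mathcal Y\setminus\mathcal Y_+)$ otherwise.

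A policy with success probability $q$ has $F=\Phi(1-2q)$, where
$$\Phi(v)=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v).$$
On $[0,1)$ we have $\Phi'(v)\ge v$ and $v^2/2\le\Phi(v)\le v^2$. We can therefore choose $q^*$ so that $F^*=\phi$. Moreover $(\sqrt\Phi)'\ge\frac12$, so
$$\sqrt F-\sqrt{F^*}\ge q^*-q=\Delta\cdot\frac1N\sum_i\big(1-\hat\pi(a_i|i)\big).\tag{C.2}$$
Here $\hat\pi(\cdot|i)$ is the law of the action given that $i$ is reached. It is a function of the output policy alone, because the dynamics before a decision are the same in all instances.

**§ Change of measure.** Fix $i$ and all the other special actions. Let $\mathbb E_0$ refer to the process in which $i$ has no special action, and let $n(i,a)$ count the plays of $a$ at $i$. Then $\sum_a\mathbb E_0n(i,a)=n/N$. The relative entropy of the data under this process, with respect to the process with special action $a$, is at most
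$$\mathbb E_0n(i,a)\cdot\frac{\Delta^2}{q^*(1-q^*)}\le\tfrac{16}3\Delta^2\,\mathbb E_0n(i,a).$$
Pinsker's and Jensen's inequalities give
$$\mathbb E\,\hat\pi(a_i|i)\le\frac1A+\sqrt{\frac{8n\Delta^2}{3NA}}\le\frac34.$$
The average in (C.2) thus lies in $[0,1]$ and has mean at least $\frac14$. It is at least $\frac18$ with probability at least $\frac17$, and this also holds for some fixed choice of the special actions. Since $N\ge HS/4$, the first claim follows.

**§ State entropies.** Let $H=8M$ and $S=4k$, and let $\nu$ be uniform. A state consists of a label in $\mathbb Z_4$ and an index in $\{1,\dots,k\}$. The index is drawn uniformly at every step, including the first.

Split the first $4M$ steps into $M$ blocks of four. During a block, the process is in one of four modes, numbered $0,\dots,3$: waiting, deciding, success and failure. The label at step $h$ is the mode plus $h$, modulo 4. Each block is the deciding one with probability $1/M$. The decision is made at its last step, where the block and the index identify the decision state, so $N=Mk$. During the last $4M$ steps, the state is uniform on labels $\{0,1\}$ after a success and on labels $\{2,3\}$ after a failure.

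The terminal marginal again has $F=\Phi(1-2q)$. The average marginal over each block is uniform under every policy, so the time-averaged marginal has $F=\Phi((1-2q)/2)$. In both cases, every $\phi\le\frac1{32}$ is obtained for some $q^*\in[\frac14,\frac12]$. The preceding argument then applies with $N=HS/32$, losing at most a factor 2 in (C.2). ∎
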